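# How Many Goods Does It Take to Resolve Envy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy in a fixed allocation can sometimes be resolved by adding copies of goods from a pool with unlimited supply. We determine how many goods this takes. Consider $n$ agents with additive valuations and initial envy at most $\Delta$, and a pool of $m\ge2$ item types with values in $\{0,\dots,W\}$, in which every agent values some item. Among the instances whose envy can be resolved, the worst case needs $\Theta(n^2\min\{n,m\}\,W\Delta)$ goods. For $m\ge n/2$ the number is $(n^3/4+O(n^2))\,W\Delta$. If no two agents have proportional valuations of the pool, the worst case drops to $\Theta(n\min\{n,mW^2\}\,W\Delta)$. For such agents we also give a menu, depending only on $m$, $W$, and $\Delta$, from which they can choose freely. Its largest bundle is exactly optimal in the worst case over all numbers of agents. Finally, the minimum number of added goods can be approximated in polynomial time within a factor of $O(nW^2\log n)$. A factor of $n^{1-\varepsilon}$ is NP-hard to achieve even for binary valuations.

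## 1 Introduction

Many allocations of indivisible goods cannot be revised once they are made. A will has been executed, or a charity has already handed out its parcels. If such an allocation causes envy and cash payments are not an option, one can still compensate the agents in kind. Bentert et al. [2025] formalized this as *Envy Elimination by Adding Goods*. They proved that, when every item in the pool has unlimited supply, one can decide in polynomial time whether all envy can be removed.

As they observe, adding goods differs from deleting, sharing, or reallocating them in that the instance sets no obvious ceiling on the size of the intervention. A charity that learns that envy can be resolved does not yet know whether this takes a shelf of goods or a warehouse. We therefore ask:

*If envy can be resolved by adding goods, how many goods may be needed?*

For money the answer is known. If each of $n$ agents envies every other by at most $\Delta$, and payments can resolve the envy at all, then $(n-1)\Delta$ per agent suffices [Halpern and Shah, 2019]. The total is $O(n^2\Delta)$.

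With goods the total can be cubic in $n$, even when all values are zero or one. The cause is a mix of agreement and disagreement. Agents who value the pool alike may have to receive very different amounts. The largest of these bundles must then be made unattractive to all remaining agents, and each of them may require a different item for this purpose. If all agents value the pool alike (up to scaling), or if no two do, the growth is only quadratic.

**Related work.** Bentert et al. [2025] is the closest work. It characterizes the resolvable instances but states no bound on the size of a solution. It also shows that a bounded budget makes the problem W[1]-hard, and it proposes approximating the number of added goods as a research direction. We reuse two of its ideas: difference constraints decide feasibility among agents with proportional valuations, and letting everybody choose between two bundles creates no new envy. Lin et al. [2026] study bounded supply. They compute minimum solutions for one item type and prove NP-completeness for two types and for two agents. We know of no earlier worst-case bounds or approximation guarantees for general pools.

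The corresponding extremal question for subsidies is well studied. We use the longest-path payments of Halpern and Shah [2019]. If the allocation may be chosen, one unit of money per agent suffices for additive values of at most one [Brustle et al., 2020; Lu et al., 2026]. Other ways to repair a given allocation include donating goods [Boehmer et al., 2024] and reallocating them [Bredereck et al., 2026].

Gorantla et al. [2023] and Gagushin et al. [2025] bound the number of copies that guarantees a complete envy-free allocation among groups with dissimilar valuations. They too exploit disagreement to create strict preferences. Their setting has no initial envy, so like-minded agents can receive equal bundles and the cubic effect does not arise.

Our menu is a sum of threshold choices. This is a discrete form of a classical representation of proper scoring rules [Schervish, 1989], and its guarantee is akin to strong truthfulness [Fiat et al., 2013]. Its use of all short primitive directions recalls the lattice polygons of Jarník [1926].

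**Our contributions.** Throughout, valuations are additive, supply is unlimited, and every agent values some pool item. The pool has $m$ item types with values in $\{0,\dots,W\}$. Table 1 lists our worst-case bounds. All hidden constants are absolute.

| Valuations of the pool | Worst-case number of added goods | Reference |
|---|---|---|
| pairwise non-proportional | $\Theta(n\min\{n,mW^2\}\,W\Delta)$ | Theorem 6 |
| arbitrary | $\Theta(n^2\min\{n,m\}\,W\Delta)$ | Theorem 9 |
| arbitrary, $m\ge n/2$ | $(n^3/4+O(n^2))\,W\Delta$ | Theorem 9 |

*Table 1: Bounds for resolvable instances with $n,m\ge2$ and initial envy at most $\Delta$. The first row assumes that $n$ pairwise non-proportional valuations exist.*

We begin with pairwise non-proportional valuations (Section 3). Here we also determine exactly how many goods a single agent may need. The worst case over all numbers of agents is
$$2m\Delta\sum_{q=1}^W q\,\varphi(q),$$
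where $\varphi$ is Euler's totient function. One fixed menu attains this bound. Thus, for this measure, knowing the valuations and the initial allocation is of no help.

We then prove our main result, the bound for arbitrary valuations with its sharp leading constant (Section 4). The upper bound is attained by a polynomial-time algorithm.

Finally, we compare against the optimum of the given instance (Section 5). Rounding a linear program gives an $O(nW^2\log n)$-approximation. For every fixed $W$, the exponent of $n$ is best possible unless $\mathrm P=\mathrm{NP}$.

## 2 Preliminaries

Let $A$ be a set of $n\ge2$ *agents* and $R$ a set of $m$ *pool items*, each with unlimited supply. A *bundle* is a vector $x\in\mathbb N^R$, where $0\in\mathbb N$. For a non-negative vector $x$ and $S\subseteq R$ we write $x(S)=\sum_{r\in S}x(r)$ and $|x|=x(R)$. The unit vectors are $e_r$, and $\mathbf 1$ is the all-ones vector.

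Each agent $a$ has an additive valuation $v_a$ with non-negative integer values and holds an *initial bundle* $\sigma(a)$. Her *envy gap* towards $b$ is $\gamma(a,b)=v_a(\sigma(b))-v_a(\sigma(a))$. The initial allocation matters only through these gaps. Any integer gaps can be realized by giving each agent one suitably valued item, so we describe instances by their gaps. We let $\Delta\ge1$ be an integer with $\gamma(a,b)\le\Delta$ for all $a,b$.

The *pool valuation* $u_a\in\{0,\dots,W\}^R$ is the restriction of $v_a$ to $R$. We assume $u_a\ne0$, since an agent who values nothing in the pool cannot be compensated.

An *extension* $\rho$ assigns a bundle $\rho_a$ to each agent $a$. Its *size* is $\sum_a|\rho_a|$ and its *width* is $\max_a|\rho_a|$. The *gain* of $a$ against $b$ is
$$g_\rho(a,b)=u_a\cdot(\rho_a-\rho_b).$$
Gains add up when extensions are added. We call $\rho$ *safe* if all gains are non-negative. It *resolves envy* if $g_\rho(a,b)\ge\gamma(a,b)$ for all $a\neq b$. An instance is *resolvable* if such an extension exists.

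> **Minimum Envy Elimination by Adding Goods**
>
> **Input:** Agents $A$, pool items $R$, pool valuations $u_a$, and envy gaps $\gamma(a,b)$.
>
> **Task:** Find an envy-resolving extension of minimum size $\mathrm{OPT}$, or report that there is none.

Numbers, including multiplicities in bundles, are encoded in binary.

Following Bentert et al. [2025], we divide $u_a$ by the greatest common divisor $d_a$ of its entries and replace $\gamma(a,b)$ by $\lceil\gamma(a,b)/d_a\rceil$. This preserves the envy-resolving extensions and the bounds $W$ and $\Delta$. Hence every $u_a$ lies in the set $U$ of vectors in $\{0,\dots,W\}^R$ whose entries have greatest common divisor one. Two agents now have *proportional* pool valuations exactly if $u_a=u_b$. A maximal set of agents with the same pool valuation is a *class*.

Let $M_a=\max_r u_a(r)$, and let the *favorite* $f_a$ be the first item attaining this maximum. The *relative values* of $a$ are $\bar u_a=u_a/M_a\in[0,1]^R$. We use the notation $\bar u$ for every $u\in U$. Distinct vectors in $U$ have distinct relative values.

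## 3 When Valuations are Pairwise Non-Proportional

Our basic tool is a choice between two bundles, one of which depends on the agent. An *offer* is a triple $(s,p,q)$ consisting of an item $s$ and integers $0<p<q$ such that $p/q\ne\bar u_a(s)$ for every agent $a$. It defines an extension. Agent $a$ *accepts* and receives $qe_s$ if $\bar u_a(s)>p/q$. Otherwise she *declines* and receives $pe_{f_a}$.

**Lemma 1.** *An offer $(s,p,q)$ is safe and has width at most $q$. If exactly one of two agents accepts, then each has gain at least one against the other.*

*Proof.* Agent $a$ values her own bundle at $\max\{q\,u_a(s),\,pM_a\}$, and these two integers are distinct. She values the bundle of an accepting agent at $q\,u_a(s)$, and that of a declining agent at no more than $pM_a$. $\square$

Fix an agent $b$ and an item $s$ for which some agent has a smaller relative value than $b$. Among these agents, let $c$ maximize $\bar u_c(s)$. The *offer just below $b$ at $s$* is
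$$\bigl(s,\;u_b(s)+u_c(s),\;M_b+M_c\bigr).$$
Its threshold $p/q$ lies strictly between $\bar u_c(s)$ and $\bar u_b(s)$. So it is an offer of width at most $2W$, and exactly the agents $a$ with $\bar u_a(s)<\bar u_b(s)$ decline it.

**Lemma 2.** *Let $H\subseteq A$ meet exactly $t\ge 1$ classes. One can compute in polynomial time a safe extension of width at most $2W(t-1)$ in which $a$ has gain at least one against $b$ whenever $a,b\in H$ lie in different classes.*

*Proof.* We choose offers one at a time and partition $H$ by the agents' answers so far. Suppose a part contains agents $a,b$ from different classes. After possibly exchanging them, $\bar u_a(s)<\bar u_b(s)$ for some $s$. The offer just below $b$ at $s$ splits this part.

Agents of the same class always answer alike. Hence the process ends after at most $t-1$ offers. By Lemma 1, their sum is the desired extension. $\square$

Taking $\Delta$ copies of this extension for $H=A$ resolves every instance with pairwise non-proportional valuations. We next show that each class may really need an offer of its own, up to a point of saturation.

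The *Farey sequence* $F_W$ lists the reduced fractions in $[0,1]$ with denominator at most $W$ in increasing order. It contains all relative values. Consecutive terms $p'/q'<p/q$ satisfy $pq'-p'q=1$ and $q+q'\ge W+1$ [Hardy and Wright, 2008, Chapter III]. Put
$$\Phi(W)=\sum_{q=1}^W\varphi(q),\qquad \Psi(W)=2\sum_{q=1}^Wq\,\varphi(q).$$
There are $\Phi(W)$ consecutive pairs. The sum of $q+q'$ over these pairs is $\Psi(W)$, because $0/1$ and $1/1$ occur in one pair each and all other terms occur in two.

The number of coprime pairs in $\{1,\dots,W\}^2$ is $2\Phi(W)-1$. It is at least $W^2(1-\sum_{p\text{ prime}}p^{-2})\ge W^2/2$. Thus $W^2/4\le\Phi(W)\le W^2$ and $\Psi(W)\le2W^3$.

**Lemma 3.** *Let $m\ge2$ and $1\le k\le m\Phi(W)$. There is a set $C_k\subseteq U$ of $k+1$ vectors, including $\mathbf 1$, with the following property. Suppose every vector in $C_k$ is the pool valuation of some agent and all gaps between distinct agents equal $\Delta$. Then every envy-resolving extension gives the agent with valuation $\mathbf 1$ at least $k(W+1)\Delta$ goods. For $k=m\Phi(W)$, it gives her at least $m\Psi(W)\Delta$ goods.*

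*Proof.* For an item $s$ and $p/q\in F_W$, let $w_{s,p/q}$ have value $p$ for $s$ and value $q$ for every other item. As $m\ge2$, this vector lies in $U$. Its relative values are $p/q$ at $s$ and one elsewhere. We have $w_{s,1/1}=\mathbf 1$, and the vectors with $p/q<1$ are pairwise distinct.

Write $k=\sum_sk_s$ with $0\le k_s\le\Phi(W)$. For each $s$, put into $C_k$ the vectors $w_{s,p/q}$ for the $k_s+1$ largest terms of $F_W$.

Let $\rho$ resolve envy. Consider consecutive terms $p'/q'<p/q$ among those chosen for $s$, and agents $a,b$ with $u_a=w_{s,p/q}$ and $u_b=w_{s,p'/q'}$. Then
$$\bar u_a\cdot(\rho_a-\rho_b)\ge\frac{\Delta}{q}\qquad\text{and}\qquad\bar u_b\cdot(\rho_b-\rho_a)\ge\frac{\Delta}{q'}.$$
Since $\bar u_a-\bar u_b=e_s/(qq')$, adding these inequalities gives
$$\rho_a(s)-\rho_b(s)\ge(q+q')\Delta.$$
Summing over the $k_s$ pairs shows that the agent with valuation $\mathbf 1$ receives at least $\Delta\sum(q+q')$ copies of $s$. Both claims follow by summing over $s$. $\square$

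The second bound can be met exactly, without looking at the instance.

**Theorem 4.** *For all $m\ge2$ and $W,\Delta\ge1$ there is a menu of bundles $(\beta(u))_{u\in U}$, each with at most $m\Psi(W)\Delta$ goods, such that*
$$u\cdot\beta(u)\ge u\cdot\beta(w)+\Delta\qquad\text{for all distinct }u,w\in U.$$
*If the pool valuations are pairwise non-proportional, then letting each agent take her best bundle from this menu resolves envy. Conversely, there is an instance with $m\Phi(W)+1$ pairwise non-proportional agents in which every envy-resolving extension has width at least $m\Psi(W)\Delta$.*

*Proof.* Regard every vector in $U$ as an agent. For each item $s$ and all consecutive terms $p'/q'<p/q$ of $F_W$, make the offer $(s,p+p',q+q')$. Its threshold lies strictly between the two terms and is therefore not a relative value. Let $\beta(u)$ be $\Delta$ times the sum of the bundles that $u$ receives. Then $|\beta(u)|\le m\Psi(W)\Delta$.

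Distinct $u,w\in U$ have different relative values at some item, so they answer some offer differently. Lemma 1 yields the displayed inequality. Hence $\beta(u)$ is the unique best bundle for $u$, and its margin covers any initial gap. The converse is Lemma 3. $\square$

As an agent's bundle depends only on her own choice, she cannot profit from misreporting her valuation.

To bound the total size from below, we need many agents who find any large bundle attractive. Call $B\subseteq U$ *balanced* if $\sum_{u\in B}\bar u(s)\ge|B|/2$ for every item $s$.

**Lemma 5.** *Let $m\ge2$ and $1\le\ell\le|U|$. There is a balanced set $B$ with $\mathbf 1\in B$ and $\ell/2\le|B|\le\ell$.*

*Proof.* If $\ell\le2m$, take $\mathbf 1$ and $\lceil\ell/2\rceil-1$ vectors of the form $\mathbf 1-e_r$. Each coordinate sums to at least $\max\{1,|B|-1\}\ge|B|/2$.

Let $\ell>2m$. We first show that $U$ is balanced. Fix $s$. If $u\in U$ has maximum $M$ and $\bar u(s)<1/2$, replace $u(s)$ by $M-u(s)$. The maximum is attained at another item, so this preserves both the maximum and the greatest common divisor. The map is injective, and the relative values at $s$ of a vector and its image sum to one. All unpaired vectors have relative value at least $1/2$ at $s$.

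Now partition $U$ into orbits under cyclic shifts of the items, and sort the orbits by non-increasing $|\bar u|$. The first orbit is $\{\mathbf 1\}$. Let $B$ be the union of the longest prefix with at most $\ell$ vectors. Orbits have at most $m$ vectors, so $|B|>\ell-m>\ell/2$. The average of $|\bar u|$ over $B$ is at least its average over $U$, which is at least $m/2$. By cyclic symmetry, every coordinate has average at least $1/2$ over $B$. $\square$

**Theorem 6.** *Let $m\ge2$ and $2\le n\le|U|$. The maximum of $\mathrm{OPT}$ over all instances with pairwise non-proportional pool valuations is $\Theta(n\min\{n,mW^2\}\,W\Delta)$.*

*Proof.* By Lemma 2 and Theorem 4, width $2\min\{n,mW^2\}W\Delta$ suffices.

For the lower bound, let $k=\min\{\lfloor n/2\rfloor,m\Phi(W)\}\ge\frac14\min\{n,mW^2\}$. Take $C_k$ from Lemma 3, and take $B$ from Lemma 5 with $\ell=\lceil n/2\rceil$. Both sets contain $\mathbf 1$, so their union has at most $n$ vectors. Complete it to $n$ distinct vectors of $U$, create one agent for each, and set all gaps to $\Delta$.

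Let $\rho$ resolve envy, and let $x$ be the bundle of the agent with valuation $\mathbf 1$. Every agent $a$ satisfies $|\rho_a|\ge\bar u_a\cdot\rho_a\ge\bar u_a\cdot x$. Summing over the agents with valuations in $B$ shows that the size of $\rho$ is at least
$$\frac{|B|}{2}\,|x|\ \ge\ \frac n8\,k(W+1)\Delta. \qquad\square$$

## 4 When some Valuations are Proportional

Within a class, one agent's gain is another's loss, so we must be able to produce exact differences in value. We use a standard form of Bézout's identity with small coefficients.

**Lemma 7.** *Let $u\in U$ have maximum entry $M$, and let $z\ge-1$ be an integer. One can compute in polynomial time a bundle $y$ and an integer $k$ with*
$$u\cdot y+kM=z,\qquad|y|<M,\qquad-M\le k\le z/M.$$

*Proof.* Let $R=\{r_1,\dots,r_m\}$, $d_0=M$, and $d_i=\gcd(d_{i-1},u(r_i))$. Then $d_m=1$. Put $q_i=d_{i-1}/d_i$.

We choose $y(r_m),\dots,y(r_1)$ in this order. Suppose $d_i$ divides $z-\sum_{j>i}y(r_j)u(r_j)$, which is true for $i=m$. As $u(r_i)/d_i$ is coprime to $q_i$, the Euclidean algorithm yields $y(r_i)\in\{0,\dots,q_i-1\}$ such that $d_{i-1}$ divides $z-\sum_{j\ge i}y(r_j)u(r_j)$.

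In the end $k=(z-u\cdot y)/M$ is an integer, and
$$|y|\le\sum_i(q_i-1)\le\prod_iq_i-1=M-1.$$
The bounds on $k$ follow from $0\le u\cdot y\le M(M-1)$ and $z\ge-1$. $\square$

The next lemma lifts part of a class by exactly one unit and harms no comparison involving an outsider.

**Lemma 8.** *Suppose there are $t$ classes. Let $C$ be a class and $X\subseteq C$. One can compute in polynomial time an extension $\rho$ of width at most $(\min\{t,m\}+1)W$ such that*
$$g_\rho(a,b)=[a\in X]-[b\in X]\qquad\text{for all }a,b\in C,$$
*and all other gains are non-negative. Here $[\cdot]$ denotes the indicator.*

*Proof.* Let $u$ be the valuation of $C$ and $f$ its favorite. The valuation $w$ of any other class is not proportional to $u$. So there are items $r_w,s_w$ with
$$u(r_w)w(s_w)-u(s_w)w(r_w)\ge1.$$
Let $S$ consist of $f$ and all items $r_w$. Then $|S|\le\min\{t,m\}$. Let $x$ be the bundle with $W$ copies of each item in $S$.

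Apply Lemma 7 to $u$ and $z=-1$, and define the *low* bundles
$$x^-=x+y+ke_f\qquad\text{and}\qquad x^w=x-w(s_w)\,e_{r_w}+w(r_w)\,e_{s_w}.$$
These vectors are non-negative and contain at most $|x|+W$ goods each. They satisfy
$$u\cdot x^-=u\cdot x-1,\qquad u\cdot x^w\le u\cdot x-1,\qquad w\cdot x^w=w\cdot x.$$

Give $x$ to the agents in $X$ and $x^-$ to those in $C\setminus X$. Give every agent outside $C$ a low bundle that she likes best.

The gains within $C$ are as claimed. An agent in $C$ values her bundle at no less than $u\cdot x-1$, and hence at least as much as any low bundle. An outsider with valuation $w$ values her bundle at least as much as any low bundle. This includes $x^w$, which she values as much as $x$. $\square$

We can now prove our main result.

**Theorem 9.** *Let $n,m\ge2$ and $W,\Delta\ge1$, and put $\mu=\min\{m,\lfloor n/2\rfloor\}$. Let $N$ be the maximum of $\mathrm{OPT}$ over all resolvable instances with these parameters. Then*
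$$\bigl(n\mu(n-\mu)-n^2\bigr)W\Delta\ \le\ N\ \le\ \bigl(n\mu(n-\mu)+2n^2\bigr)W\Delta,$$
*and $N=\Theta(n^2\min\{n,m\}\,W\Delta)$. An envy-resolving extension within the upper bound can be computed in polynomial time.*

*Proof.* View each class as a complete directed graph with edge weights $\gamma(a,b)$. Under any extension, the gains along a cycle within a class sum to zero. Hence no class of a resolvable instance has a cycle of positive weight. Assuming only this condition, we construct an envy-resolving extension in two phases. Let $t$ be the number of classes.

**Phase 1: Envy within classes.** For an agent $a$ in class $C$, let $z_a$ be the maximum weight of a path in $C$ that starts at $a$, where the path without edges is allowed. As there are no positive cycles,
$$0\le z_a\le(|C|-1)\Delta\qquad\text{and}\qquad z_a-z_b\ge\gamma(a,b)\quad\text{for }a,b\in C.$$
For every class $C$ and each $j=1,\dots,\max_{a\in C}z_a$, add the extension of Lemma 8 for $X=\{a\in C:z_a\ge j\}$.

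For $a,b\in C$, the extensions made for $C$ contribute exactly $z_a-z_b$ to the gain of $a$ against $b$. All other contributions to any gain are non-negative. In total we add at most $(n-t)\Delta$ extensions.

**Phase 2: Envy between classes.** Add $\Delta$ copies of the extension of Lemma 2 for $H=A$. This is safe and raises all gains between different classes to at least $\Delta$. So envy is resolved.

**Size and running time.** The width is at most
$$(n-t)\Delta\,(\min\{t,m\}+1)W+2W(t-1)\Delta\ \le\ \bigl((n-t)\min\{t,m\}+2n\bigr)W\Delta.\tag{1}$$
For $i=\min\{t,m\}$ we have $(n-t)i\le(n-i)i\le\mu(n-\mu)$. Multiplying by $n$ gives the upper bound.

The values $z_a$ can be computed with the Bellman–Ford algorithm. Each class $C$ gives rise to at most $|C|$ distinct sets $X$, and we add each corresponding extension with its multiplicity. Thus the running time is polynomial.

**Lower bound.** Put $\nu=n-\mu$ and choose distinct items $r_1,\dots,r_\mu$. Create agents $a_1,\dots,a_\nu$ with valuation $\mathbf 1$, and agents $b_1,\dots,b_\mu$, where $b_j$ has valuation $W\mathbf 1-e_{r_j}$. Set
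$$\gamma(a_i,a_j)=\min\{i-j,1\}\,\Delta,$$
and set all other gaps between distinct agents to $\Delta$. Each $b_j$ forms a class by herself. The class of the $a_i$ has no positive cycle, since $\gamma(a_i,a_j)\le i\Delta-j\Delta$. Hence the instance is resolvable.

Let $\rho$ resolve envy and put $x=\rho_{a_\nu}$. The constraints of the agents $a_i$ give $|\rho_{a_1}|\ge|\rho_{b_j}|+\Delta$ and $|\rho_{a_{i+1}}|\ge|\rho_{a_i}|+\Delta$. Therefore
$$|x|-|\rho_{b_j}|\ge\nu\Delta.\tag{2}$$
As $b_j$ does not envy $a_\nu$,
$$W|\rho_{b_j}|\ \ge\ u_{b_j}\cdot\rho_{b_j}\ \ge\ u_{b_j}\cdot x\ =\ W|x|-x(r_j).\tag{3}$$
Together, (2) and (3) yield $x(r_j)\ge\nu W\Delta$ for every $j$. Thus $|x|\ge\mu\nu W\Delta$.

The other agents need nearly as many goods. Summing (3) over $j$ gives $\sum_j|\rho_{b_j}|\ge(\mu-1)|x|$. As $a_i$ does not envy $a_\nu$, we also have $|\rho_{a_i}|\ge|x|-(\nu-i)\Delta$. So the size of $\rho$ is at least
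$$(n-1)\mu\nu W\Delta-\frac{\nu(\nu-1)}{2}\Delta.\tag{4}$$
Since $\mu\nu\le n^2/4$, this is at least $(n\mu\nu-n^2)W\Delta$.

The subtracted term in (4) is also at most half of the first term. As $\nu\ge n/2$ and $\mu\ge\min\{n,m\}/3$, we obtain $N=\Omega(n^2\min\{n,m\}W\Delta)$. $\square$

By (1), the size is $O(n^2W\Delta)$ whenever $t$ or $n-t$ is bounded. The cubic behavior thus needs both many classes and many agents who share a class.

The lower bound also holds for initial allocations that are envy-free up to one good (EF1). To realize its gaps, give every agent $n+1$ initial items. Let $a$ assign value $\Delta$ to $n$ of her own items and to $n+\gamma(a,b)/\Delta$ of the items of each other agent $b$, and value zero to the rest. For $W=\Delta=1$ and $m\ge n/2$, this is an EF1 allocation under binary valuations that can be made envy-free, but only by adding $n^3/4-O(n^2)$ goods.

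## 5 When the Budget is to be Minimized

A particular instance may need far fewer goods than the worst case. We now compare against the optimum value $L\le\mathrm{OPT}$ of the linear program
$$\min\sum_{a\in A}|\xi_a|\quad\text{s.t.}\quad u_a\cdot(\xi_a-\xi_b)\ge\gamma(a,b)\ \text{ for all }a\ne b,\qquad\xi_a\in\mathbb R^R_{\ge0}.\tag{LP}$$

Lemma 8 is too expensive for this purpose, because it protects every outsider whether or not she needs it. We replace it by an extension that acts like a cash payment. Others may become envious of the recipient, but in relative values they lose no more than she gains.

**Lemma 10.** *Let $b\in A$ and let $z\ge1$ be an integer. One can compute in polynomial time an extension $\rho$ of width at most $3Wz$ such that, for all $a,a'\ne b$,*
$$g_\rho(b,a)\ge z,\qquad g_\rho(a,b)\ge-\frac{M_a}{M_b}z,\qquad g_\rho(a,a')\ge0.$$

*Proof.* Take $y$ and $k$ from Lemma 7 for $u_b$ and $z$. For every agent $a$ define
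$$\delta_a(s)=M_bu_a(s)-M_au_b(s).$$
Let $s_a$ maximize this expression, and call the maximum $\delta_a^*$. Then $\delta_a^*\ge\delta_a(f_a)\ge0$, and $\delta_b^*=0$. Set
$$\rho_b=y+(W+k)e_{f_b}\qquad\text{and}\qquad\rho_a=(W-u_b(s_a))\,e_{f_a}+M_b\,e_{s_a}\quad\text{for }a\ne b.$$
All coefficients are non-negative, and the width is at most $2W+z\le3Wz$.

For every agent $a$ and every $a'\ne b$,
$$u_a\cdot\rho_{a'}\le WM_a+\delta_a(s_{a'})\le WM_a+\delta_a^*,$$
with equality throughout if $a'=a$. This proves the third inequality. It also proves the first, as $u_b\cdot\rho_b=WM_b+z$.

For the second, note that $u_a(s)\le(M_au_b(s)+\delta_a^*)/M_b$ for all $s$. Since $|y|<M_b$,
$$u_a\cdot\rho_b\le\frac{M_a}{M_b}\,u_b\cdot y+\delta_a^*+(W+k)M_a=WM_a+\delta_a^*+\frac{M_a}{M_b}z.\qquad\square$$

We also need the usual logarithmic guarantee of greedy multicovering (see, e.g., Dobson [1982]). We prove the version we use.

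**Lemma 11.** *Suppose we are given at most $n$ sets $S_i\subseteq R$, integer demands $d_i$, and a rational vector $\eta\ge0$ with $\eta(S_i)\ge d_i$ for all $i$. One can compute in polynomial time a vector $c\in\mathbb N^R$ with $c(S_i)\ge d_i$ for all $i$ and $|c|\le(\ln n+2)|\eta|$.*

*Proof.* Start with $c=\lfloor\eta\rfloor$, and put $\eta'=\eta-c$ and $\Lambda=|\eta'|\le m$. Keep only the sets with $D_i:=d_i-c(S_i)\ge1$. They satisfy $\eta'(S_i)\ge D_i$. If none remains, we are done. Otherwise $\Lambda\ge1$.

We now increase $c$ one unit at a time, keeping $\eta'$ and the $D_i$ fixed. Consider the potential $P=\sum_i\max\{0,d_i-c(S_i)\}/D_i$. Suppose $h\ge1$ demands are unmet, so that $P\le h\le n$. Adding an item drawn from the distribution $\eta'/\Lambda$ reduces $P$ by at least $h/\Lambda\ge\max\{P,1\}/\Lambda$ in expectation. We add an item with the largest reduction.

After at most $\lceil\Lambda\ln n\rceil$ steps we have $P\le1$, and after at most $\Lambda$ further steps $P=0$. These are at most $(\ln n+2)\Lambda$ steps. $\square$

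**Theorem 12.** *For every resolvable instance, one can compute in polynomial time an envy-resolving extension of width at most $(6\ln n+19)W^2L$. In particular, $\mathrm{OPT}$ can be approximated within a factor of $O(nW^2\log n)$.*

*Proof.* Compute an optimal solution $\xi$ of (LP). Put $\pi_a=u_a\cdot\xi_a$ and $z_a=\lfloor\pi_a\rfloor$. Then $\sum_a\pi_a\le WL$. We proceed in three phases.

**Phase 1: Paying the agents.** For each $b$ with $z_b\ge1$, add the extension of Lemma 10 with $z=z_b$. The total width is at most $3W^2L$.

Let $\gamma'(a,b)$ be the remaining gap, that is, $\gamma(a,b)$ minus the gain so far. It is an integer. Lemma 10 and the constraints of (LP) give
$$\gamma'(a,b)\ \le\ (\pi_a-z_a)+\frac{M_a}{M_b}z_b-u_a\cdot\xi_b.\tag{5}$$
Define $S_{ab}=\{s\in R:\bar u_a(s)<\bar u_b(s)\}$ and $h(a,b)=W\xi_b(S_{ab})$. Since $z_b\le u_b\cdot\xi_b$, inequality (5) implies
$$\gamma'(a,b)\ \le\ (\pi_a-z_a)+M_a(\bar u_b-\bar u_a)\cdot\xi_b\ \le\ (\pi_a-z_a)+h(a,b).\tag{6}$$
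The other two phases add only safe extensions, so it suffices to treat the pairs with $\gamma'(a,b)\ge1$.

**Phase 2: Pairs with $h(a,b)\ge1/2$.** Fix $b$. For every $a$ with $h(a,b)\ge1/2$, inequality (6) gives
$$\gamma'(a,b)\le1+h(a,b)\le3W\xi_b(S_{ab}).$$
Apply Lemma 11 to these sets $S_{ab}$, the demands $\gamma'(a,b)$, and $\eta=3W\xi_b$, and let $c$ be the result. For each item $s$ lying in one of these sets, add $c(s)$ copies of the offer just below $b$ at $s$.

Agent $b$ accepts this offer, and $a$ declines it whenever $s\in S_{ab}$. By Lemma 1, agent $a$ gains at least $c(S_{ab})\ge\gamma'(a,b)$ against $b$. Over all $b$, this phase has width at most
$$2W(\ln n+2)\sum_b3W|\xi_b|=(6\ln n+12)W^2L.$$

**Phase 3: Pairs with $h(a,b)<1/2$.** Let $H=\{a:\pi_a\ge1/2\}$, so that $|H|\le2WL$. Consider a pair with $\gamma'(a,b)\ge1$ and $h(a,b)<1/2$.

As $\pi_a-z_a<1$, inequality (6) forces $\gamma'(a,b)=1$, $\pi_a-z_a>1/2$, and $h(a,b)>0$. Thus $a\in H$, and $a$ and $b$ lie in different classes. Moreover $z_b\ge1$, since otherwise (5) would give $\gamma'(a,b)<1$. Hence $b\in H$.

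So if any such pair exists, one copy of the extension of Lemma 2 for $H$ resolves all of them. Its width is at most $2W|H|\le4W^2L$.

Each phase takes polynomial time, and the three widths sum to the claimed bound. The size is at most $n$ times the width. $\square$

The factor $n$ is essentially unavoidable. To show this, we replicate the edge agents in the Independent Set reduction of Bentert et al. [2025].

**Proposition 13.** *For every $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor of $n^{1-\varepsilon}$, even on resolvable instances with binary valuations and one initially envious agent.*

*Proof.* Let $(G,\ell)$ be an instance of Independent Set, where $G=(V,E)$ has no isolated vertices, $|V|\ge3$, and $1\le\ell\le|V|$. Put $K=|V|^{\lceil3/\varepsilon\rceil}$ and $R=V$. Create an agent $b$ with pool valuation $\mathbf 1$. For each edge, create $K$ agents who approve exactly its two endpoints in the pool.

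Initially $b$ holds nothing, and each edge agent holds $\ell$ items. One of these is approved by everybody, and the others only by $b$. For edge agents $a,a'$ we get
$$\gamma(b,a)=\ell,\qquad\gamma(a,b)=-1,\qquad\gamma(a,a')=0.$$
Agent $b$ forms her own class, so no class has a positive cycle. The instance is therefore resolvable by the proof of Theorem 9.

If $G$ has an independent set of size $\ell$, then giving it to $b$ resolves envy, and $\mathrm{OPT}\le\ell$.

Conversely, let $\rho$ resolve envy with size less than $K$. For every edge, one of its agents receives nothing. So $\rho_b$ contains at most one good from the two endpoints of that edge, counted with multiplicity. As there are no isolated vertices, $\rho_b$ is the indicator vector of an independent set. Since $b$ is not envious, $|\rho_b|\ge\ell$.

Thus $\mathrm{OPT}\ge K$ on no-instances. Finally, $n\le K|V|^2$ gives $n^{1-\varepsilon}\ell<K^{1-\varepsilon}|V|^3\le K$, so an $n^{1-\varepsilon}$-approximation would distinguish the two cases. $\square$

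A ratio that depends on $n$ alone is also unlikely. For two agents with a common pool valuation $u$ and gaps $1$ and $-1$, the optimum is the minimum $\ell_1$-norm of an integer vector $d$ with $u\cdot d=1$. Havas and Seifert [1999] show that this has no polynomial-time constant-factor approximation unless NP has quasi-polynomial-time algorithms.

## 6 Conclusion

For additive integer valuations and unlimited supply, the budget for resolving envy does have a ceiling. It is $(n^3/4+O(n^2))W\Delta$, and it is reached when the pool has at least $n/2$ item types and half of the agents value it alike. If no two agents have proportional valuations, quadratically many goods in $n$ suffice, and a fixed menu is optimal for the worst-case width.

Several questions remain. Can the logarithm in Theorem 12 be removed, and can the factor $W^2$ be replaced by one that is polynomial in $m$ and $\log W$? How well can the minimum width be approximated? It would also be interesting to know how the bounds change when agents compare themselves only to their neighbors in a network, since our cubic lower bound relies on many agents watching the same bundle.
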